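# Exact minimax variable selection with signals of unequal strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of exactly $s$ relevant variables among $d$ under the Hamming loss, when the relevant variables may have different distributions. The pivotal problem, in which they all have the weakest allowed distribution, gives a lower bound on the minimax risk. We prove that this bound cannot be improved at all if the distribution functions of the log-likelihood ratio satisfy a shape condition. The condition holds for Gaussian means that are at least $a$, for Gaussian means of modulus at least $a$, and for Gaussian groups of any size with norm at least $a$. When $s$, $a$ and the noise level are known, this gives the exact non-asymptotic minimax risk and the unique minimax selector. That selector is computed from the likelihood ratios in $O(ds)$ arithmetic operations. A monotone likelihood ratio is not sufficient: for Subbotin noise with any exponent $1\le\nu<2$, there are $d,s,a$ for which the minimax risk is strictly larger than the pivotal bound.

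## 1. Introduction

Let $X_1,\dots,X_d$ be independent observations and let $\eta\in\{0,1\}^d$ have exactly $s$ non-zero components, where $1\le s<d$ is known. If $\eta_j=0$, then $X_j$ has a known distribution $P_0$. If $\eta_j=1$, the variable $j$ is called relevant, and $X_j$ has an unknown distribution $Q_j$ from a given family $\mathcal Q$. We single out a member $P_1$ of $\mathcal Q$, which represents the weakest signal. Throughout, $P_1\neq P_0$, these two measures are equivalent, and $Q\ll P_0$ for all $Q\in\mathcal Q$.

A selector $\tilde\eta$ is a possibly randomized estimator of $\eta$ with values in $\{0,1\}^d$. Its maximal Hamming risk and the minimax risk are
$$
\bar R(\tilde\eta)=\sup_{\eta,\,(Q_j)}\mathbf E\sum_{j=1}^d|\tilde\eta_j-\eta_j|,
\qquad
R(\mathcal Q)=\inf_{\tilde\eta}\bar R(\tilde\eta).
$$
The case $\mathcal Q=\{P_1\}$ is the *pivotal selection problem*, and we denote its minimax risk by $R_{\rm piv}$. Clearly,
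$$
R(\mathcal Q)\ge R_{\rm piv}. \tag{1.1}
$$

Butucea, Mammen, Ndaoud and Tsybakov [BMNT23] proved that the Bayes selector $\eta^{**}$ for the uniform prior on $\eta$ is minimax in the pivotal problem. Their lower bounds for light tail location models and for group sparsity all start from (1.1). They also showed that selecting the $s$ largest likelihood ratios (the scan selector) has pivotal risk at most $2R_{\rm piv}$ when there are no ties. The loss of the scan selector cannot grow when the relevant likelihood ratios increase. Their results therefore give $R_{\rm piv}\le R(\mathcal Q)\le2R_{\rm piv}$ for continuous models with monotone likelihood ratio (MLR). We ask whether (1.1) can be improved.

For Gaussian means separated from zero, the exact minimax risk among separable selectors was found in [BNST18], along with approximate lower bounds for general selectors. Sharp asymptotics of the risk divided by $s$ are given in [ACR24], and [G26] provides a further procedure attaining them. The probability of wrong recovery is treated in [GS20]. The rule $\eta^{**}$ goes back to the work of Hannan and Robbins [HR55] on compound decisions. In that literature, see [GR09, LH25], the permutation invariant oracle is given the multiset of the true parameters. To our knowledge, the exact minimax Hamming risk for general $s$ has not been determined when only a lower bound on the signals is available, even in the Gaussian sequence model.

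One may expect equal signals of minimal size to be least favorable, as slippage configurations are for classical ranking rules [B54]. For those rules, for thresholding, and for $\eta^{**}$ with $s=1$, this follows from monotonicity of the loss. For $s\ge2$ that argument fails. Increasing one relevant observation raises the threshold that $\eta^{**}$ applies to all the others, and relevant variables may then be lost. We will see that this effect can prevail under MLR.

The following condition rules it out. Put $L=dP_1/dP_0$. Let $G$ be the c.d.f. of $\log L$ under $P_1$, and let $\ell=\inf\{z:G(z)>0\}\ge-\infty$. We call a function on $(\ell,\infty)$ *U-shaped* if, for some $b\in[\ell,\infty]$, it is non-increasing on $(\ell,b)$ and non-decreasing on $(b,\infty)$. Monotone functions are included.

**Shift property.** *The c.d.f. $G$ is absolutely continuous. For each $Q\in\mathcal Q$, with $H$ the c.d.f. of $\log L$ under $Q$, the function*
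$$
u_t(z)=\frac{H(z+t)}{G(z)},\qquad z>\ell,
$$
*is non-decreasing for $t=0$ and U-shaped for every $t>0$.*

The paper proceeds as follows. In Section 2, we prove that the shift property implies equality in (1.1) for all $d$ and $s$, and we give criteria for strict inequality. The proof of equality deforms each $Q_j$ into $P_1$ along a path on which the risk is monotone, although the loss is not.

We then turn to two models. Section 3 deals with location models with Subbotin noise. Equality always holds for the Gaussian exponent $\nu=2$, and it can fail for every $\nu\in[1,2)$. In Section 4, we establish the shift property for non-central chi-square distributions. This solves the Gaussian group selection problem of [BMNT23] exactly.

## 2. Least favorable signals in the general selection problem

### 2.1. The Bayes selector and its threshold

Let $e_m$ be the elementary symmetric polynomial of degree $m$, with $e_0=1$ and $e_{-1}=0$. The subscripts $-j$ and $-ij$ indicate deleted coordinates. With $L_j=L(X_j)$, define
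$$
\eta^{**}_j=\mathbf 1(L_j\ge T_j),\qquad T_j=T(L_{-j}),\qquad T=\frac{e_s}{e_{s-1}}. \tag{2.1}
$$
Write $\mathbf E_0$ for expectation when all observations have distribution $P_0$. In the pivotal problem, the average risk of $\tilde\eta$ under the uniform prior is
$$
\binom ds^{-1}\sum_{j=1}^d\mathbf E_0\big[(1-\tilde\eta_j)L_je_{s-1}(L_{-j})+\tilde\eta_je_s(L_{-j})\big]. \tag{2.2}
$$
It is minimized by $\eta^{**}$, whose risk is constant by symmetry. This is the argument of [BMNT23, Theorems 2 and 3], and it gives
$$
R_{\rm piv}=d\binom ds^{-1}\mathbf E_0\min\{L_1e_{s-1}(L_{-1}),\,e_s(L_{-1})\}. \tag{2.3}
$$

In [BMNT23], $\eta^{**}$ is described as not computable in polynomial time in general. However, a recursion known from conditional Poisson sampling [CDL94] and from sparse Bayesian estimation [CV12] applies to it.

**Proposition 1.** *Given $L_1,\dots,L_d$, the selector $\eta^{**}$ can be computed in $O(ds)$ arithmetic operations.*

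*Proof.* Compute the polynomials $\prod_{i<j}(1+L_ix)$ and $\prod_{i>j}(1+L_ix)$ modulo $x^{s+1}$ for all $j$. Each follows from its neighbor in $O(s)$ operations. The coefficients of $x^{s-1}$ and $x^s$ in their product are $e_{s-1}(L_{-j})$ and $e_s(L_{-j})$, and they cost $O(s)$ further operations. $\square$

We will use three properties of the threshold. Proofs that are omitted from the main text are in the Appendix.

**Lemma 1.** *Let $x\in(0,\infty)^{d-1}$.*

*(i) $T$ is homogeneous of degree one and non-decreasing in each coordinate.*

*(ii) If $1\le r\le s$ and $y$ is obtained by deleting $s-r$ coordinates of $x$, then $T(x)\le e_r(y)/e_{r-1}(y)$.*

*(iii) $\sum_i x_i/(x_i+T(x))\le s$.*

### 2.2. Exact minimaxity under the shift property

**Theorem 1.** *Assume the shift property. Then, for all $1\le s<d$,*
$$
R(\mathcal Q)=\bar R(\eta^{**})=R_{\rm piv}.
$$
*Every minimax selector coincides almost surely with $\eta^{**}$.*

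The proof uses two lemmas. The first constructs the path from $Q$ to $P_1$. Along it, the log-likelihood ratio moves to the left at unit speed, except on a lower half-line, where its distribution is kept proportional to $G$.

**Lemma 2.** *Assume the shift property and let $Q\in\mathcal Q$. For $t\ge0$, set*
$$
m_t=\inf_{y>\ell}u_t(y),\qquad H_t(z)=G(z)\inf_{y\ge z}u_t(y)\quad(z>\ell),
$$
*and $H_t(z)=0$ for $z\le\ell$. Then $m_t\in[0,1]$ is non-decreasing in $t$, each $H_t$ is a continuous c.d.f., and the following hold for all $\delta>0$.*

*(a) $H_0=H$, and $H_t\to G$ pointwise as $t\to\infty$.*

*(b) $H_t(z)\le H_{t+\delta}(z)\le H_t(z+\delta)$.*

*(c) $H_t-m_tG$ is non-decreasing.*

*(d) If $z-\delta\le z'\le z$, then $H_t(z)-H_{t+\delta}(z')\le m_{t+\delta}\,\big(G(z)-G(z')\big)$.*

The second lemma compares relevant and null variables located at the threshold. Let $G_0$ be the c.d.f. of $\log L$ under $P_0$.

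**Lemma 3.** *Fix $i\le s$. Let $Z_1,\dots,Z_d$ be independent, with $Z_i$ constant. Suppose that $Z_j$ has c.d.f. $G_0$ for $j>s$. For $j\le s$, $j\ne i$, suppose that the c.d.f. of $Z_j$ minus $m_jG$ is non-decreasing, where $m_j\in[0,1]$. Put $T_j=T\big((e^{Z_l})_{l\ne j}\big)$. Then every symmetric Borel function $\varphi\ge0$ on $\mathbb R^{d-2}$ satisfies*
$$
\sum_{j\le s,\ j\ne i}m_j\,\mathbf E\big[T_j\,\varphi(Z_{-ij})\big]\le\sum_{j>s}\mathbf E\,\varphi(Z_{-ij}).
$$

*Proof of Theorem 1.* By symmetry, let the relevant variables be $1,\dots,s$, with distributions $Q_1,\dots,Q_s$. Let $H_{j,t}$ and $m_{j,t}$ be given by Lemma 2 for $Q_j$. Fix a finite Borel density $g$ of $G$. Then $g_0(z)=e^{-z}g(z)$ is a density of $G_0$.

*Step 1: coupling.* Take independent uniform variables $U_1,\dots,U_d$ on $(0,1)$. Using quantile functions, set $Z_j(t)=H_{j,t}^{-1}(U_j)$ for $j\le s$ and $Z_j(t)=G_0^{-1}(U_j)$ for $j>s$. By Lemma 2(b), $Z_j(t)$ is non-increasing and 1-Lipschitz in $t$. Its speed
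$$
v_j(t)=\limsup_{n\to\infty}n\big(Z_j(t)-Z_j(t+1/n)\big)\in[0,1]
$$
is a measurable function of $(t,U_j)$.

The function $\tau(z)=\log T(e^{z_1},\dots,e^{z_{d-1}})$ is smooth and symmetric. By Lemma 1(i), its partial derivatives are non-negative and sum to one. Hence $\tau_j(t)=\tau(Z_{-j}(t))$ is also non-increasing and 1-Lipschitz. For almost all $t$, the speed $-\tau_j'(t)$ equals
$$
V_j(t)=\sum_{i\le s,\ i\ne j}v_i(t)\,\partial_1\tau\big(Z_i(t),Z_{-ij}(t)\big). \tag{2.4}
$$
Since $Z_j(t)$ and $\tau_j(t)$ are independent, the rule (2.1) applied to $(e^{Z_j(t)})_j$ has risk
$$
\rho(t)=\sum_{j\le s}\mathbf E\,H_{j,t}(\tau_j(t))+\sum_{j>s}\mathbf E\big[1-G_0(\tau_j(t))\big].
$$
Here $\rho(0)$ is the risk of $\eta^{**}$ at $(Q_1,\dots,Q_s)$. As $t\to\infty$, the vector $Z(t)$ converges in law to the vector of log-likelihood ratios in the pivotal problem, where the ties $L_j=T_j$ have probability zero. Thus $\rho(t)\to R_{\rm piv}$.

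*Step 2: increments of the risk.* Apply Lemma 2(d) with $z=\tau_j(t)$ and $z'=\tau_j(t+\delta)$. It gives
$$
\begin{aligned}
\rho(t+\delta)-\rho(t)\ge{}&\sum_{j>s}\mathbf E\big[G_0(\tau_j(t))-G_0(\tau_j(t+\delta))\big]\\
&-\sum_{j\le s}m_{j,t+\delta}\,\mathbf E\big[G(\tau_j(t))-G(\tau_j(t+\delta))\big].
\end{aligned}
$$
As $\tau_j$ is monotone and Lipschitz, a change of variables shows that the two brackets are the integrals of $g_0(\tau_j)V_j$ and of $g(\tau_j)V_j$ over $[t,t+\delta]$. In particular, the integrals of these functions over $[0,\infty)$ are at most one.

Fix $t^*>0$, sum over a partition of $[0,t^*]$ into intervals of length $\delta$, and let $\delta\to0$. The monotone functions $t\mapsto m_{j,t}$ are continuous almost everywhere, so dominated convergence yields
$$
\rho(t^*)-\rho(0)\ge\int_0^{t^*}\Big\{\sum_{j>s}\mathbf E\big[g_0(\tau_j)V_j\big]-\sum_{j\le s}m_{j,t}\,\mathbf E\big[e^{\tau_j}g_0(\tau_j)V_j\big]\Big\}\,dt. \tag{2.5}
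$$

*Step 3: sign of the integrand.* Fix $t$ and $i\le s$, and condition on $U_i$. By Lemma 2(c), we may apply Lemma 3 to
$$
\varphi(y)=v_i(t)\,g_0\big(\tau(Z_i(t),y)\big)\,\partial_1\tau(Z_i(t),y).
$$
Take the expectation over $U_i$, sum over $i\le s$, and use (2.4). This shows that the integrand in (2.5) is non-negative. Letting $t^*\to\infty$ gives $\rho(0)\le R_{\rm piv}$. Hence $\bar R(\eta^{**})\le R_{\rm piv}$, and (1.1) gives both equalities.

Finally, a minimax selector has average risk (2.2) at most $R_{\rm piv}$, so it minimizes (2.2). Since ties have probability zero, it equals $\eta^{**}$ almost surely. $\square$

Unequal costs are handled in the same way. If a false inclusion costs $w>0$ and an omission costs 1, the selector $\mathbf 1(L_j\ge wT_j)$ is minimax under the shift property. Indeed, $\tau$ is replaced by $\tau+\log w$, and both sums in Step 3 acquire the factor $w$.

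### 2.3. Cases where the pivotal bound is strict

For $Q\in\mathcal Q$, let ${\rm FN}(Q)$ be the expected number of relevant variables missed by $\eta^{**}$ when all of them have distribution $Q$.

**Proposition 2.** *If ${\rm FN}(Q)>R_{\rm piv}$ for some $Q\in\mathcal Q$, then $R(\mathcal Q)>R_{\rm piv}$.*

This already happens in a small Bernoulli model. Take $d=5$, $s=2$, $P_0=B(3/8)$, $P_1=B(1/2)$ and $\mathcal Q=\{B(p):1/2\le p\le1\}$. Then
$$
T(1,1,1,1)=\frac32<\frac{L(1)}{L(0)}=\frac53<\frac{12}7=T\Big(\frac53,1,1,1\Big).
$$
By the first inequality, $\eta^{**}$ strictly improves on the empty selector in (2.2), so $R_{\rm piv}<2$. By the second and Lemma 1(i), $\eta^{**}$ selects nothing when at least two observations equal 1. The strongest signals are therefore always missed: ${\rm FN}(B(1))=2$.

The next theorem gives a criterion for large $d$. Its ordering assumption holds in MLR families.

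**Theorem 2.** *Assume that $L$ is stochastically at least as large under each member of $\mathcal Q$ as under $P_1$. Let $Q\in\mathcal Q$, $\pi\in(0,1)$ and $c,c'>0$ satisfy*
$$
(1-\pi)\int\frac{L}{L+c}\,dP_0+\pi\int\frac L{L+c}\,dQ>\pi, \tag{2.6}
$$
$$
\gamma_0:=\Big(1-\frac{1-\pi}{\pi c'}\Big)P_1(L\ge c')-Q(L>c)>0. \tag{2.7}
$$
*Then, for every $\gamma\in(0,\gamma_0)$, for $s=\lfloor\pi d\rfloor$ and all large $d$,*
$$
R_{\rm piv}<R(\mathcal Q)\le\bar R(\eta^{**})-\gamma s. \tag{2.8}
$$

Since $R(\mathcal Q)\le s$, the maximal risk of $\eta^{**}$ is then at least $1+\gamma$ times the minimax risk.

**Corollary 1.** *Under the ordering assumption of Theorem 2, suppose that $L$ is bounded and that its law under some $Q\in\mathcal Q$ differs from its law under $P_1$. Then there are $\pi\in(0,1/2)$ and $\gamma>0$ such that (2.8) holds for $s=\lfloor\pi d\rfloor$ and all large $d$.*

*Proof.* Let $c>1$ be the essential supremum of $L$, and let $\pi_0=1/(1+c)$. With $\pi=\pi_0$ and $P_1$ in place of $Q$, the left side of (2.6) equals $\pi_0\int L\,dP_0=\pi_0$. Since $x/(x+c)$ is strictly increasing, (2.6) holds for $Q$ at $\pi_0$, and hence at some $\pi\in(\pi_0,1/2)$. Any $c'$ strictly between $(1-\pi)/\pi$ and $c$ satisfies (2.7), because $Q(L>c)=0$. $\square$

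## 3. Location models with Subbotin noise

Consider the model
$$
X_j=\mu_j+\sigma\xi_j,\qquad j=1,\dots,d,
$$
where $\sigma>0$ is known and the $\xi_j$ are i.i.d. with density proportional to $e^{-|x|^\nu/\nu}$, for a known $\nu\ge1$. The parameter set $\Theta_d(s,a)$ consists of the vectors $\mu$ with $s$ components at least $a>0$ and all other components zero. Thus $\mathcal Q$ is the family of shifts by at least $a$, and $P_1$ is the shift by $a$. All these families have non-decreasing likelihood ratios. For $\nu>1$, they are the models used for the lower bounds in [BMNT23, Section 3].

**Theorem 3.** *Let $\nu=2$. For all $1\le s<d$ and $a,\sigma>0$, the selector (2.1) with*
$$
L_j=\exp\Big(\frac{aX_j}{\sigma^2}-\frac{a^2}{2\sigma^2}\Big)
$$
*is the almost surely unique minimax selector on $\Theta_d(s,a)$. The minimax risk is given by (2.3).*

*Proof.* Here $G$ is a normal c.d.f., and $H=G(\cdot-c)$ for some $c\ge0$. As $G$ is log-concave, $u_t(z)=G(z+t-c)/G(z)$ is non-decreasing for $t\le c$ and non-increasing for $t\ge c$. Theorem 1 applies. $\square$

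This does not extend to any exponent in $[1,2)$.

**Theorem 4.** *Let $1\le\nu<2$. There is $a_0(\nu)>0$, with $a_0(1)=\infty$, such that the following holds whenever $0<a/\sigma<a_0(\nu)$. For some $\pi\in(0,1/2)$ and $\gamma>0$, the inequalities (2.8) hold on $\Theta_d(\lfloor\pi d\rfloor,a)$ for all large $d$. For $\nu>1$, one can take $\pi=1/4$.*

The reason is that for $\nu<2$ the log-likelihood ratio flattens in the upper tail. Stronger signals raise the threshold slightly on the likelihood ratio scale. On the scale of the observations, this rise exceeds the increase of the signals.

## 4. Exact minimax selection of groups

We now observe
$$
Y_j=\theta_j+\sigma\xi_j\in\mathbb R^k,\qquad j=1,\dots,d,
$$
with independent standard normal vectors $\xi_j$ and known $\sigma>0$. As in [BMNT23], $\Theta_{k,d}(s,a)$ is the set of matrices having $s$ columns $\theta_j$ of Euclidean norm at least $a$ and $d-s$ zero columns.

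Let $I_q$ be the modified Bessel function of the first kind. Put $p=k/2$ and
$$
\Lambda_k(x)=\Gamma(p)\,(2/x)^{p-1}I_{p-1}(x),\qquad A_q=I_q/I_{q-1}.
$$
The function $\Lambda_k$ is the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^k$, and $(\log\Lambda_k)'=A_p$.

**Theorem 5.** *For all $k\ge1$, $1\le s<d$ and $a,\sigma>0$, the selector (2.1) with*
$$
L_j=e^{-a^2/(2\sigma^2)}\,\Lambda_k\big(a\|Y_j\|/\sigma^2\big)
$$
*is the almost surely unique minimax selector on $\Theta_{k,d}(s,a)$. The minimax risk is given by (2.3). It is attained when all non-zero columns have norm $a$.*

Since $\Lambda_1=\cosh$, the case $k=1$ solves the Gaussian sequence model under the two-sided condition $|\theta_j|\ge a$.

Here the laws of $\log L$ are no longer translates of each other. We verify the shift property through the following comparison. For $r,\lambda>0$, let $F(r,\lambda)$ and $f(r,\lambda)$ be the c.d.f. and the density at $r$ of $\|\theta_1+\xi_1\|$ when $\|\theta_1\|=\lambda$. Put $M=F/f$. The subscripts $r$ and $\lambda$ denote partial derivatives.

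**Lemma 4.** *We have $M_r>0$ and $M_\lambda<0$. Moreover, if $r\le r'$, $a\le\lambda$ and $M(r',\lambda)\le M(r,a)$, then $M_r(r',\lambda)\le M_r(r,a)$.*

*Proof of Theorem 5.* Take $\sigma=1$. Let $P_1$ be the mixture of $\mathcal N(\theta,{\rm Id})$ over $\theta$ uniform on the sphere of radius $a$. Let $\mathcal Q$ consist of $P_1$ and all $\mathcal N(\theta,{\rm Id})$ with $\|\theta\|\ge a$. Including the mixture $P_1$ does not change the maximal risk of any selector, so it suffices to check the shift property.

We have $\log L(y)=\phi(\|y\|)$, where $\phi(r)=-a^2/2+\log\Lambda_k(ar)$. By Lemma 5 in Appendix B, $A_p$ is positive, strictly increasing and concave. Hence $\phi'(r)=aA_p(ar)$ is increasing, $\phi$ maps $(0,\infty)$ onto $(\ell,\infty)$ with $\ell=-a^2/2$, and $G$ is absolutely continuous. Moreover, the function
$$
\omega(r)=\frac{\phi''(r)}{\phi'(r)^2}=\frac{A_p'(ar)}{A_p(ar)^2}
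$$
is strictly decreasing.

Write $r=\phi^{-1}(z)$. Then $G(z)=F(r,a)$, and each $Q\in\mathcal Q$ has $H(z)=F(r,\lambda)$ for some $\lambda\ge a$. Put $N(z,\lambda)=M(r,\lambda)\phi'(r)$. Direct differentiation gives
$$
(\log u_t)'(z)=\frac1{N(z+t,\lambda)}-\frac1{N(z,a)},
\qquad
\partial_zN(z,\lambda)=M_r(r,\lambda)+N(z,\lambda)\,\omega(r).
$$
Thus $u_t'$ has the sign of $\Delta(z)=N(z,a)-N(z+t,\lambda)$. For $t=0$, we have $\Delta\ge0$ because $M_\lambda<0$.

Let $t>0$, suppose that $\Delta(z)=0$, and put $r'=\phi^{-1}(z+t)>r$. Since $\phi'(r')\ge\phi'(r)$, we get $M(r',\lambda)\le M(r,a)$. Lemma 4 then gives
$$
\Delta'(z)=M_r(r,a)-M_r(r',\lambda)+N(z,a)\big(\omega(r)-\omega(r')\big)>0.
$$
So $\Delta$ has at most one zero, where it passes from negative to positive values. Therefore $u_t$ is U-shaped, and Theorem 1 applies. $\square$

Theorems 3 and 5 show that, under Gaussian noise, no prior on the signal sizes can improve the pivotal lower bound. They use that the sparsity is exactly $s$ and that the null variables share one known distribution. We leave open whether (1.1) is always an equality for Subbotin noise with $\nu>2$, and how large $R(\mathcal Q)/R_{\rm piv}$ can be under MLR.

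## Appendix A: Proofs for Section 2

**Proof of Lemma 1.** Fix $i$ and write $c_m=e_m(x_{-i})$. Then
$$
T(x)=\frac{x_ic_{s-1}+c_s}{x_ic_{s-2}+c_{s-1}}.
$$
The derivative in $x_i$ has the sign of $c_{s-1}^2-c_sc_{s-2}$, which is non-negative by Newton's inequalities. Homogeneity is clear, so (i) holds.

For (ii), let the $s-r$ deleted coordinates tend to infinity. Then $T$ increases to $e_r(y)/e_{r-1}(y)$.

For (iii), letting $x_i\to0$ shows that $T(x)\ge c_s/c_{s-1}$. Hence
$$
\frac{x_i}{x_i+T(x)}\le\frac{x_ie_{s-1}(x_{-i})}{e_s(x)},
$$
and the right sides sum to $s$. $\square$

**Proof of Lemma 2.** Since $Q\ll P_1$, the c.d.f. $H$ is continuous and vanishes on $(-\infty,\ell]$. The function $u_t$ is continuous, non-decreasing in $t$, and tends to 1 at infinity. Thus $\underline u_t(z)=\inf_{y\ge z}u_t(y)$ is continuous in $z$, non-decreasing in both $z$ and $t$, and satisfies
$$
H(z+t)\le\underline u_t(z)\le1.
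$$
Together with $\underline u_0=u_0$, this proves the initial assertions, (a), and the first inequality in (b). On $(\ell,\infty)$, the function $H_t-m_tG=G\,(\underline u_t-m_t)$ is a product of non-negative non-decreasing functions. This gives (c).

Next, apply the shift property to $P_1\in\mathcal Q$. The function $G(\cdot+\delta)/G$ is U-shaped, is at least 1, and tends to 1. It is therefore non-increasing. For $y\ge z>\ell$, it follows that
$$
H(y+\delta+t)\,\frac{G(z)}{G(y)}\le H(y+\delta+t)\,\frac{G(z+\delta)}{G(y+\delta)}.
$$
Taking the infimum over $y\ge z$ gives the second inequality in (b), which is trivial for $z\le\ell$.

To prove (d), put $t'=t+\delta$ and let $b$ be a turning point of the U-shaped function $u_{t'}$. For real $y$,
$$
H_{t'}(y)=m_{t'}G(y)\quad\text{if }y\le b,\qquad
H_{t'}(y)=H(y+t')\quad\text{if }y\ge b. \tag{A.1}
$$
This includes the case $b=\ell>-\infty$, where $u_{t'}\le1$ forces $H(\ell+t')=0$. Note also that $H_t(z)\le H(z+t)$.

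If $z'\ge b$, then $H_{t'}(z')=H(z'+t')\ge H(z+t)\ge H_t(z)$, and (d) follows.

If $z'<b$, put $y=\min(z,b)$. Then $H_t(z)\le H_{t'}(y)$. For $y=z$ this is (b), and for $y=b$ it follows from $H_{t'}(b)=H(b+t')\ge H(z+t)$. By (A.1), we obtain $H_t(z)\le m_{t'}G(y)\le m_{t'}G(z)$, while $H_{t'}(z')=m_{t'}G(z')$. This proves (d). $\square$

**Proof of Lemma 3.** For $j\le s$, $j\neq i$, the law of $Z_j$ is a mixture in which $G$ has weight $m_j$. Realize these mixtures independently, and let $\mathcal B$ be the random set of indices for which the component $G$ is chosen. The event $\{j\in\mathcal B\}$ is independent of $Z_{-j}$. The left side of the claimed inequality therefore equals
$$
\mathbf E\sum_{j\in\mathcal B}T_j\,\varphi(Z_{-ij}).
$$

Condition on $\mathcal B$ and on the $Z_l$ with $l\in\{1,\dots,s\}\setminus\mathcal B$. It suffices to prove the conditional inequality. Put $r=|\mathcal B|$; the case $r=0$ is trivial. Let $\mathcal C=\mathcal B\cup\{s+1,\dots,d\}$ and $n=|\mathcal C|-1=r+d-s-1$.

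For $j\in\mathcal C$, the variables $\varphi(Z_{-ij})$ and $T_j$ are symmetric functions $\tilde\varphi$ and $\tilde T$ of the $n$ values $e^{Z_l}$, $l\in\mathcal C\setminus\{j\}$. These two functions do not depend on $j$. The number of their arguments distributed as $L$ under $P_1$ is $r-1$ if $j\in\mathcal B$, and $r$ if $j>s$. The other arguments are distributed as $L$ under $P_0$.

Let $Y$ consist of $n$ independent copies of $L$ under $P_0$. By a change of measure and symmetrization, the two conditional sums are
$$
r\binom n{r-1}^{-1}\mathbf E\big[\tilde\varphi(Y)\,\tilde T(Y)\,e_{r-1}(Y)\big]
\qquad\text{and}\qquad
(d-s)\binom nr^{-1}\mathbf E\big[\tilde\varphi(Y)\,e_r(Y)\big].
$$
Both prefactors equal $r!\,(d-s)!/n!$. Lemma 1(ii) gives $\tilde T(Y)e_{r-1}(Y)\le e_r(Y)$, which completes the proof. $\square$

**Proof of Proposition 2.** Put
$$
p_j^1=\binom ds^{-1}L_je_{s-1}(L_{-j}),\qquad p_j^0=\binom ds^{-1}e_s(L_{-j}),
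$$
and define $q_j^1,q_j^0$ in the same way from $dQ/dP_0$. Consider the prior under which $\eta$ is uniform and the common law of the relevant variables is $Q$ with probability $\varepsilon$ and $P_1$ otherwise. Its Bayes risk is
$$
R_\varepsilon=\sum_j\mathbf E_0\min\big\{(1-\varepsilon)p_j^1+\varepsilon q_j^1,\ (1-\varepsilon)p_j^0+\varepsilon q_j^0\big\}.
$$
Subtract $(1-\varepsilon)\min(p_j^1,p_j^0)$ from the $j$th integrand and divide by $\varepsilon$. The result is non-negative. As $\varepsilon\to0$, it tends to $q_j^1$ on the set $\{p_j^1<p_j^0\}=\{\eta_j^{**}=0\}$. By Fatou's lemma,
$$
\liminf_{\varepsilon\to0}\frac{R_\varepsilon-(1-\varepsilon)R_{\rm piv}}{\varepsilon}\ge{\rm FN}(Q)>R_{\rm piv}.
$$
Hence $R(\mathcal Q)\ge R_\varepsilon>R_{\rm piv}$ for small $\varepsilon$. $\square$

**Proof of Theorem 2.** Let all relevant variables have distribution $Q$. If $\eta^{**}$ selects some $j$ with $L_j\le c$, then $T_j\le c$, and Lemma 1(iii) gives
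$$
\sum_{i=1}^d\frac{L_i}{L_i+c}\le s+1.
$$
By (2.6) and the law of large numbers, the probability of this event tends to zero. Therefore ${\rm FN}(Q)/s\ge1-Q(L>c)-o(1)$.

On the other hand, by the ordering assumption, the selector with components $\mathbf 1(L_j\ge c')$ has maximal risk $sP_1(L<c')+(d-s)P_0(L\ge c')$. Since $P_0(L\ge c')\le P_1(L\ge c')/c'$, we get
$$
\frac{R(\mathcal Q)}s\le1-\Big(1-\frac{d-s}{sc'}\Big)P_1(L\ge c').
$$
Thus $\bar R(\eta^{**})\ge{\rm FN}(Q)\ge R(\mathcal Q)+\gamma s$ for large $d$. In particular ${\rm FN}(Q)>R_{\rm piv}$, and Proposition 2 gives the strict inequality in (2.8). $\square$

## Appendix B: Proofs for Sections 3 and 4

**Proof of Theorem 4.** Take $\sigma=1$. The function $L$ is non-decreasing, so the ordering assumption holds. For $\nu=1$, we have $L(x)=e^{|x|-|x-a|}\le e^a$, with equality exactly for $x\ge a$. The probability of this event increases strictly with the shift, and Corollary 1 applies.

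Now let $1<\nu<2$ and $a<1$. Put $\psi(x)={\rm sign}(x)|x|^{\nu-1}$ and
$$
h(x)=\log L(x)=\int_{x-a}^x\psi(y)\,dy.
$$
The function $h$ is an increasing bijection of $\mathbb R$. Moreover, $|h(x)|\le a(|x|+1)^{\nu-1}$, and $h(x)/a\to\psi(x)$ as $a\to0$. Let $\kappa=\mathbf E\psi(1+\xi_1)$, which is positive because $\mathbf E\psi(\xi_1)=0$. We apply Theorem 2 with $Q$ the law of $1+\xi_1$ and
$$
\pi=1/4,\qquad c=3e^{a\kappa/5},\qquad c'=3e^{a\kappa/10}.
$$

The function $w\mapsto e^w/(e^w+3)$ has value $1/4$ and derivative $3/16$ at zero, and its second derivative is bounded. Expand it at zero, with argument $w=h(x)-a\kappa/5$, and use dominated convergence. The left side of (2.6) equals
$$
\frac14+\frac{3a}{16}\Big(\frac\kappa4-\frac\kappa5\Big)+o(a),
$$
so (2.6) holds for small $a$.

Define $x_1<x_0$ by $h(x_1)=\log c'$ and $h(x_0)=\log c$. From $\log3\le h(x_1)\le a\psi(x_1)$, we get $\psi(x_1)\ge(\log3)/a$. In particular $x_1\to\infty$ as $a\to0$. For $x\ge x_1$,
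$$
h'(x)=\psi(x)-\psi(x-a)\le a(x_1-a)^{\nu-2}.
$$
Hence $x_0-x_1\ge(\kappa/10)(x_1-a)^{2-\nu}\ge2$ for small $a$. The noise density at $x+1$ is at most $e^{-\psi(x)}$ times its value at $x$. Consequently,
$$
Q(L>c)=\mathbf P(\xi_1>x_0-1)\le\mathbf P(\xi_1>x_1+1)\le3^{-1/a}\,\mathbf P(\xi_1>x_1).
$$
Since $P_1(L\ge c')\ge\mathbf P(\xi_1>x_1)$, we obtain
$$
\gamma_0\ge\big(1-e^{-a\kappa/10}-3^{-1/a}\big)\,\mathbf P(\xi_1>x_1),
$$
which is positive for small $a$. This proves (2.7). $\square$

Properties of Bessel ratios of the following type are classical; see [W83] for the concavity and [SS84] for the convexity. We include a proof covering the orders that we need.

**Lemma 5.** *For $q\ge1/2$, we have $A_q>0$, $A_q'>0$ and $A_q''<0$ on $(0,\infty)$. For $q\ge3/2$, the function $W_q(x)=xA_q(x)$ is convex.*

*Proof.* The case $A_{1/2}=\tanh$ is immediate. Let $q>1/2$, $\beta=2q-1$ and $A=A_q$. Positivity is clear. The Bessel recurrences and power series give
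$$
A'=1-A^2-\beta A/x,\qquad A(x)=\frac x{2q}-\frac{x^3}{8q^2(q+1)}+\cdots.
$$
So $A'>0$ and $A''<0$ for small $x>0$, and $A''=-2AA'-\beta(A/x)'$. At a first zero of $A'$, we would have $A''=\beta A/x^2>0$, which is impossible. Using $x(A/x)''=A''-2(A/x)'$, we find that at a first zero of $A''$,
$$
A'''=-2(A')^2-4AA'/x<0.
$$
This is also impossible.

Now let $\beta\ge2$ and $W=xA$. Then $xW'=x^2-W^2-(\beta-1)W$. The function $D=W-x+\beta/2$ is positive near zero and satisfies
$$
xD'+(W+x+\beta/2-1)D=\beta(\beta-2)/4\ge0.
$$
An integrating factor shows that $D>0$ everywhere. Differentiating the equation for $W$ twice gives
$$
xW''=2x-(2W+\beta)W',\qquad xW'''=2-2(W')^2-(2W+\beta+1)W''.
$$
We have $W''(0)=1/q>0$. At a first zero of $W''$, the first identity would give $W'=x/(x+D)\in(0,1)$. The second would then give $W'''>0$, a contradiction. $\square$

**Proof of Lemma 4.** Put
$$
B_q=e^{-(r^2+\lambda^2)/2}(r/\lambda)^qI_q(\lambda r).
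$$
The non-central chi density is $f=rB_{p-1}$, and the Bessel recurrences give
$$
\partial_rB_q=r(B_{q-1}-B_q),\qquad\partial_\lambda B_q=\lambda(B_{q+1}-B_q).
$$
By the first identity, the c.d.f.'s with $k$ and $k+2$ degrees of freedom differ by $B_p$. For fixed $r$, the c.d.f. tends to zero as the number of degrees of freedom grows. Iterating, we obtain the standard expansion $F=\sum_{m\ge0}B_{p+m}$, cf. [S14].

The two identities also give $f_\lambda=-\lambda\,\partial_rB_p$. Integrating in $r$,
$$
F_\lambda=-\lambda B_p=-\alpha f,\qquad\text{where }\alpha=A_p(\lambda r).
$$
Thus $M=\alpha K$, where
$$
K=\frac F{\lambda B_p}=\frac1\lambda\sum_{m\ge0}\ \prod_{i=1}^m\frac{W_{p+i}(\lambda r)}{\lambda^2}.
$$
By Lemma 5, every factor in these products is positive, strictly increasing and convex in $r$. Sums and products preserve these properties. The smooth function $K$ therefore satisfies $K_r>0$ and $K_{rr}\ge0$. Lemma 5 also gives $\alpha_r>0$ and $\alpha_{rr}<0$.

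We have $\partial_r\log F=1/M$ and $\partial_\lambda\log F=-1/K$. Equating the mixed derivatives yields the first of the formulas
$$
M_\lambda=-\alpha^2K_r<0,\qquad M_r=\alpha_rK+\alpha K_r>0.
$$
With $C=2\alpha_rK_r+\alpha K_{rr}>0$, it follows that
$$
M_{r\lambda}=-\alpha C<0,\qquad M_{rr}=\alpha_{rr}K+C\le C,\qquad-\frac{M_r}{M_\lambda}\ge\frac1\alpha. \tag{B.1}
$$

Now let $r,r',a,\lambda$ be as in the lemma. For $x\in[r,r']$,
$$
M(x,\lambda)\le M(r',\lambda)\le M(r,a)\le M(x,a).
$$
So there is a unique $\vartheta(x)\in[a,\lambda]$ with $M(x,\vartheta(x))=M(r,a)$, and $\vartheta(r)=a$. By the implicit function theorem, $\vartheta'=-M_r/M_\lambda$. Evaluating (B.1) at $(x,\vartheta(x))$, we get
$$
\frac d{dx}M_r(x,\vartheta(x))=M_{rr}+M_{r\lambda}\,\vartheta'\le C-C=0.
$$
Hence $M_r(r,a)\ge M_r(r',\vartheta(r'))\ge M_r(r',\lambda)$, where the last step uses $M_{r\lambda}<0$. $\square$
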